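# On the Hybrid Minimum Principle for Systems that Release and Lock Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hybrid Minimum Principle (HMP) for systems with jumps and dimension changes holds for a prescribed sequence of discrete states, and it does not compare the Hamiltonians of different discrete states. Such a comparison is established here for smooth systems in which a controlled switching releases degrees of freedom and an autonomous switching locks them again, the two jumps and their costs cancelling when no time passes between them. The locking manifold may have any codimension and any uniform relative degree $r$. Under a controllability condition, the best first order effect of a short visit to the released state is given by an explicit Hamiltonian, which is a max–min for $r=1$ and a maximized average over the visit for $r\ge2$. Along an optimal process with regular switchings, the Hamiltonian in use cannot exceed it. Conversely, suppose the inequality is strict along a regular process that is optimal for its own sequence and switches autonomously only on hypersurfaces. Then no number of visits of small total duration improves that process locally. The limit of ever shorter visits is also identified, and a closed form is obtained for quadratic problems with inactive control bounds.

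## I. Introduction

The Minimum Principle [1] compares the control value in use with every other admissible value by means of the Hamiltonian. The input of a hybrid system also has a discrete part, and one expects a similar comparison between discrete states. For systems that switch freely and have no jumps it is known: the active discrete state has the least Hamiltonian [2]. The difference of two Hamiltonians is the mode insertion gradient, on which algorithms for finding the discrete sequence are built [3], [4]. Rüffler and Hante [5] consider this gradient in the presence of jumps, with the switching times chosen by the controller.

For systems with autonomous switchings, the principles of Clarke and Vinter [6], Sussmann [7], Garavello and Piccoli [8], and Dmitruk and Kaganovich [9] keep the sequence fixed. So does the HMP of Pakniyat and Caines [10], whose framework, with jumps that change the dimension of the state, is used here. Their main example is a transmission in which a controlled switching frees a gear and an autonomous switching locks it when its speed returns to zero. A foot that lifts and lands, or a hand that lets go of a bar and catches it again, has the same structure. In each case the controller can make an arbitrarily short visit to a larger state space. We call such a visit an *excursion*.

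This paper asks what the Hamiltonian of the locked state must be compared with in order to decide whether excursions pay. The Hamiltonian of the released state cannot be used as it stands. It depends on adjoint components that do not exist along the locked trajectory. Moreover, the controller cannot simply switch back: it must steer to the switching manifold, starting from that same manifold.

Bortakovskii [11] gives necessary conditions for systems of variable dimension in which several switchings may occur at one instant, the instants being decision variables. Clark, Oprea and Shaw [12] study the adjoint boundary condition at jumps that reduce dimension, and Clark and Oprea [13] extend this condition to jumps that immediately trigger further jumps. Closest to our answer is the tangential Hamiltonian of Barles, Briani and Chasseigne [14], which minimizes over mixtures of controls tangent to an interface. Our formula is of that type when the control acts on the first derivative of the switching function. For higher relative degree, which includes mechanical contact, the tangential Hamiltonian gives the wrong value, and we know of no earlier replacement.

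Let the control first appear in the $r$th derivative $b$ of the switching function, and let $H'$ be the Hamiltonian of the released state, with the adjoint pulled back through the locking jump. The quantity required is

$$
\sup_{\alpha,\nu}\int_0^1\min_v\Big[H'(v)+(\alpha s^{r-1}+\nu s^{r-2})\cdot b(v)\Big]\,ds .
$$

Here $\nu\ge0$ is present only for a hypersurface with $r\ge2$. The requirement that the trajectory avoid the manifold throughout the excursion is an infinite family of constraints, but it contributes at most this one multiplier. Our results concern cycles of one release and one lock, with smooth data and with jumps and switching costs that cancel for an excursion of length zero.

Sections II and III define the systems and the optimal control problem. Section IV derives the formula under a controllability condition. Section V proves the resulting minimum principle for regular processes and its local converse. Section VI treats frequent excursions and quadratic costs, and explains why arbitrary cycles admit no computable criterion. An analytic example is given in Section VII, and the transmission of [10] is considered in Section VIII.

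## II. Hybrid Systems

**Definition 1.** A *hybrid system* consists of a finite set $Q$ of discrete states, state spaces $\mathbb R^{n_q}$, compact Euclidean control sets $U_q$, vector fields $f_q(x,u)$, and a finite set of events. An event $\sigma$ leads from some $q$ to some $q'$, has a jump map $\xi_\sigma:\mathbb R^{n_q}\to\mathbb R^{n_{q'}}$, and is either controlled or autonomous. An autonomous event has a switching manifold $M_\sigma=\{m_\sigma=0\}$, where $m_\sigma:\mathbb R^{n_q}\to\mathbb R^{k_\sigma}$. If $k_\sigma=1$, the side $m_\sigma<0$ may be declared forbidden.

**A0:** All data are smooth in $x$, with all $x$-derivatives jointly continuous in $(x,u)$. The Jacobian $Dm_\sigma$ has rank $k_\sigma$ on $M_\sigma$. The switching manifolds of each $q$ are pairwise disjoint, and the initial state lies on none of them.

**Definition 2.** A *process* on $[t_0,t_f]$ consists of times $t_0<t_1<\dots<t_{L+1}=t_f$, events $\sigma_j$ from $q_{j-1}$ to $q_j$, a measurable input $u$, and a trajectory from the given initial state with

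$$
\dot x=f_{q_i}(x,u),\quad u\in U_{q_i}\ \text{ on }(t_i,t_{i+1}),\qquad x(t_j+)=\xi_{\sigma_j}(x(t_j-)).
$$

We call $[t_i,t_{i+1}]$ the $i$th *location*. The process is *admissible* if it enters no forbidden side and its $i$th arc meets no switching manifold on $(t_i,t_{i+1}]$, except that it must end on $M_{\sigma_{i+1}}$ when $\sigma_{i+1}$ is autonomous.

Let $M=\{m=0\}$ be a switching manifold of $q$. A set $S$ *lies on $M$ to order $r$* if the functions

$$
m^{(0)}=m,\qquad m^{(j)}=Dm^{(j-1)}f_q\quad(1\le j\le r-1)
$$

do not depend on the control and vanish on $S$. We then put $b=Dm^{(r-1)}f_q$. Along every arc $y(\cdot)$ that starts in $S$ at time $0$,

$$
m(y(t))=I^r[b(y,u)](t),\qquad I^r\beta(t):=\int_0^t\frac{(t-s)^{r-1}}{(r-1)!}\,\beta(s)\,ds. \tag{1}
$$

**Definition 3.** A *release* at $q$ is a pair $\rho=(\sigma,\sigma')$ of a controlled event from $q$ to $q'$ and an autonomous event from $q'$ to $q$ that satisfies A1. We write $\iota=\xi_\sigma$, $\pi=\xi_{\sigma'}$, $m=m_{\sigma'}$ and $k=k_{\sigma'}$.

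**A1:** $\pi\circ\iota=\mathrm{id}$, and $\iota(\mathbb R^{n_q})$ lies on $M_{\sigma'}$ to some order $r\ge1$.

Thus $n_{q'}\ge n_q+k$. The release is *controllable at $x$* if

$$
0\in\operatorname{int}\operatorname{co}\,b(\iota(x),U_{q'}).
$$

In that case $r$ is the relative degree of $m$. Typically $r=1$ for a brake or clutch and $r=2$ for a contact.

Put $\Omega=(0,\infty)$ if $k=1$, and $\Omega=\mathbb R^k\setminus\{0\}$ if $k\ge2$. If $k=1$ and both sides are permitted, then $-m$ defines a second release.

**Definition 4.** An *excursion* of duration $\epsilon$ from $x$ is a trajectory $y$ of $f_{q'}$ with

$$
y(0)=\iota(x),\qquad m(y(t))\in\Omega\quad(0<t<\epsilon),\qquad m(y(\epsilon))=0,
$$

that meets no other switching manifold. It returns the system to $(q,\pi(y(\epsilon)))$.

By A0, short excursions cannot reach any other manifold.

**Definition 5.** An admissible process is *regular* if the following hold in every location.

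1. The input has a limit $u_i^-$ as $t\uparrow t_{i+1}$. If $\sigma_{i+1}$ is autonomous, then $Dm_{\sigma_{i+1}}f_{q_i}\ne0$ at $(x(t_{i+1}-),u_i^-)$.
2. If $x(t_i+)$ lies on a switching manifold $M$ of $q_i$, then the input has a limit $u_i^+$ as $t\downarrow t_i$. Moreover, the image under $\xi_{\sigma_i}$ of $M_{\sigma_i}$, or of the whole space if $\sigma_i$ is controlled, lies on $M$ to some order, and the corresponding $b$ satisfies $b(x(t_i+),u_i^+)\ne0$.

The first condition is the usual transversality of arrivals. The second is its counterpart for departures, and it allows a regular process to contain releases of its own.

## III. Hybrid Optimal Control Problems

### A. The Bolza problem

We fix a finite family of releases, and the word "release" refers to its members.

**A2:** The running costs $l_q$, switching costs $c_\sigma$ and terminal costs $g_q$ are smooth in the sense of A0. Every release satisfies $c_\sigma+c_{\sigma'}\circ\iota=0$.

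For nonnegative switching costs, A2 says that releasing is free and that locking is free on $\iota(\mathbb R^{n_q})$. It allows, for example, a cost proportional to the impact speed. Assumptions A0–A2 are in force throughout.

The problem is to minimize

$$
J=\sum_{i=0}^L\int_{t_i}^{t_{i+1}}l_{q_i}(x,u)\,dt+\sum_{j=1}^Lc_{\sigma_j}(x(t_j-))+g_{q_L}(x(t_f))
$$

over admissible processes. The number $L$ and the sequence of events are free unless otherwise stated.

### B. The Mayer form and the excursion Hamiltonian

Let $z$ be the accumulated cost, and put $\hat x=(z,x)$ and $\hat f_q=(l_q,f_q)$. For $\hat\lambda=(\lambda_0,\lambda)$, the Hamiltonians are

$$
H_q(x,\hat\lambda,u)=\lambda_0l_q(x,u)+\lambda^Tf_q(x,u)=\hat\lambda\cdot\hat f_q(x,u).
$$

By A1 and A2, an excursion with control $v$, including both of its jumps, changes $\hat x$ by

$$
\Delta=\int_0^\epsilon w(y,v)\,dt,\qquad w:=\big(l_{q'}+\nabla c_{\sigma'}^Tf_{q'},\ D\pi\,f_{q'}\big).
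$$

Note that $\hat\lambda\cdot w$ is $H_{q'}$ evaluated at the adjoint $D\pi^T\lambda+\lambda_0\nabla c_{\sigma'}$.

Let $\Psi$ be the following convex cone of functions on $[0,1]$:

$$
\Psi=\begin{cases}\{\alpha s^{r-1}+\nu s^{r-2}:\ \alpha\in\mathbb R,\ \nu\ge0\}, & k=1\text{ and }r\ge2,\\ \{\alpha s^{r-1}:\ \alpha\in\mathbb R^k\}, &\text{otherwise.}\end{cases}
$$

**Definition 6.** The *excursion Hamiltonian* of $\rho$ is

$$
H^\rho(x,\hat\lambda)=\sup_{\psi\in\Psi}\int_0^1\min_{v\in U_{q'}}\Big[\hat\lambda\cdot w(\iota(x),v)+\psi(s)\cdot b(\iota(x),v)\Big]\,ds. \tag{2}
$$

The variable $s$ represents the fraction of the excursion that remains.

## IV. The First Order Effect of an Excursion

**Theorem 4.1.** Let $\rho$ be a release at $q$, and let $x_*\in\mathbb R^{n_q}$ and $\hat\lambda_*\in\mathbb R^{1+n_q}$.

(a) If $a<H^\rho(x_*,\hat\lambda_*)$, then $\hat\lambda\cdot\Delta\ge a\epsilon$ for all $(x,\hat\lambda)$ near $(x_*,\hat\lambda_*)$ and every excursion from $x$ of sufficiently small duration $\epsilon$.

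(b) Let $\rho$ be controllable at $x_*$. Then $H^\rho(x_*,\hat\lambda_*)$ is finite. For every $a>H^\rho(x_*,\hat\lambda_*)$ there is a family of excursions, one for each $x$ near $x_*$ and each small duration $\epsilon>0$, whose increments are $\Delta=\epsilon W(x,\epsilon)$, where $W$ is continuous up to $\epsilon=0$ and

$$
\hat\lambda_*\cdot W(x_*,0)<a.
$$

These excursions have piecewise constant controls and arrive transversally.

In particular, where $\rho$ is controllable,

$$
H^\rho(x,\hat\lambda)=\lim_{\epsilon\downarrow0}\frac1\epsilon\inf\{\hat\lambda\cdot\Delta:\ \text{excursions from }x\text{ of duration }\epsilon\}.
$$

*Proof.* Part A proves (a). For (b), part B solves a model problem with frozen coefficients and with constraints only at the final time. Part C shows that its solution does not cross the manifold, and part D moves it off the manifold. Parts E and F turn it into excursions of the actual system.

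Write $\varphi(v)=\hat\lambda_*\cdot w(\iota(x_*),v)$ and $b(v)=b(\iota(x_*),v)$. Let $\Phi(\psi)$ be the integral in (2) at $(x_*,\hat\lambda_*)$.

### A. The lower bound

Choose $\psi\in\Psi$ with $\Phi(\psi)>a$, and parametrize an excursion by $s=1-t/\epsilon$. By (1), the condition $m(y(\epsilon))=0$ gives

$$
\int_0^1s^{r-1}b(y,v)\,ds=0.
$$

If $k=1$ and $r\ge2$, then $m(y(t))$ has a nonpositive derivative at $t=\epsilon$, so $\int_0^1s^{r-2}b(y,v)\,ds\le0$. In all cases $\int_0^1\psi\cdot b(y,v)\,ds\le0$. Since $y$ stays uniformly close to $\iota(x_*)$,

$$
\frac{\hat\lambda\cdot\Delta}{\epsilon}\ge\int_0^1\big[\hat\lambda\cdot w(y,v)+\psi\cdot b(y,v)\big]ds\ge\Phi(\psi)-o(1),
$$

uniformly in the control, as $(x,\hat\lambda,\epsilon)\to(x_*,\hat\lambda_*,0)$. This proves (a).

### B. A relaxed model problem

By controllability there is a finite set $V=\{v_1,\dots,v_N\}\subset U_{q'}$ such that $\operatorname{co}b(V)$ contains a ball of radius $R>0$ about $0$. Let $\Phi_V$ be defined as $\Phi$ with the minimum restricted to $V$, and let $K=\max|\varphi|$. Then

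$$
\Phi(\psi)\le\Phi_V(\psi)\le K-R\|\psi\|_{L^1},\qquad\Phi(0)\ge-K. \tag{3}
$$

Hence both suprema are finite and are attained where $\|\psi\|_{L^1}\le2K/R$. This bound persists when $V$ is enlarged. On this bounded set, $\Phi_V\to\Phi$ uniformly as $V$ becomes dense. We may therefore fix $V$, and then $\eta>0$, so that

$$
\max_\Psi\Phi_V+\eta\log N<a.
$$

Write $\varphi_j=\varphi(v_j)$ and $b_j=b(v_j)$, and define

$$
\Phi^\eta(\psi)=-\eta\int_0^1\log\sum_je^{-(\varphi_j+\psi(s)\cdot b_j)/\eta}\,ds\ \le\ \Phi_V(\psi).
$$

This function is smooth in the coefficients of $\psi$. By (3), it attains its maximum on $\Psi$ at some $\psi$. Define positive weights $\omega_j(t)$ with sum one, and functions $\beta$ and $h$, by

$$
\omega_j(t)\propto e^{-(\varphi_j+\psi(1-t)\cdot b_j)/\eta},\qquad\beta=\sum_j\omega_jb_j,\qquad h=I^r\beta .
$$

We call $h$ the *output* of the relaxed control $\omega$, and $\int_0^1\sum_j\omega_j\varphi_j\,dt$ its *cost*.

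The derivative of $\Phi^\eta$ at $\psi$ in a direction $\tilde\psi$ is $\int_0^1\tilde\psi(1-t)\cdot\beta(t)\,dt$. It is nonpositive for $\tilde\psi\in\Psi$ and zero for $\tilde\psi=\psi$. The first fact gives

$$
h(1)=0,\qquad\text{and}\qquad h'(1)\le0\ \text{ if }k=1,\ r\ge2. \tag{4}
$$

The second gives

$$
\int_0^1\sum_j\omega_j\varphi_j\,dt=\Phi^\eta(\psi)-\eta\int_0^1\sum_j\omega_j\log\omega_j\,dt\le\Phi_V(\psi)+\eta\log N<a. \tag{5}
$$

### C. The output does not cross a hypersurface

Let $k=1$. We show that $h\ge0$ by a variation diminishing argument (cf. [15]).

The value $\beta(t)$ is a decreasing function of $\psi(1-t)$, because the derivative of that function is $-1/\eta$ times the variance of the $b_j$ under the weights. If $r=1$, then $\psi$ and $\beta$ are constant, and (4) gives $h=0$. Let $r\ge2$ and $\psi=\alpha s^{r-1}+\nu s^{r-2}$.

Suppose $\alpha\ge0$. Then $\psi$ is nondecreasing, so $\beta$ is nondecreasing in $t$. Choose $t_*\in[0,1]$ with $(t-t_*)\beta(t)\ge0$ for all $t$. By (4),

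$$
0\le\int_0^1(1-t)^{r-2}(t-t_*)\beta\,dt=(1-t_*)(r-2)!\,h'(1)-(r-1)!\,h(1)\le0.
$$

Thus $\beta=0$ and $h=0$.

Suppose $\alpha<0$. Then $\psi$ first increases and then decreases, so $\{\beta<0\}$ is an interval. Here and below, intervals and phases may be empty.

If a continuous function is negative exactly on an interval, its primitive from $0$ has three phases: nondecreasing, decreasing, and nondecreasing. Since the primitive starts at zero, it too is negative exactly on an interval. Repeating this observation, we find that $h'$ has these three phases.

Now let $h'(t_1)<0$. Then $t_1$ lies beyond the first phase. At a later time in the second phase $h'<h'(t_1)$, and in the third phase $h'\le h'(1)\le0$. So $h'\le0$ on $[t_1,1]$. Hence $h$ is first nondecreasing and then nonincreasing. As $h(0)=h(1)=0$, we obtain $h\ge0$.

### D. Leaving the manifold

For every $k$, the function

$$
P(t)=\frac{h(t)}{t^r(1-t)}
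$$

is $C^1$ on $(0,1)$ and extends continuously to $[0,1]$, with $P(0)=\beta(0)/r!$ and $P(1)=-h'(1)$. If $k=1$, then $P\ge0$. If $k\ge2$, the image of $P$ has measure zero in $\mathbb R^k$. In both cases there are arbitrarily small $e\in\mathbb R^k$ with $P(t)+e\in\Omega$ for all $t\in[0,1]$.

The $b_j$ affinely span $\mathbb R^k$. So there is a linear map $A:\mathbb R^k\to\mathbb R^N$ with

$$
\sum_j(A\zeta)_j=0,\qquad\sum_j(A\zeta)_jb_j=\zeta.
$$

Add $\frac{d^r}{dt^r}[t^r(1-t)]\,Ae$ to the weights. This replaces $P$ by $P+e$. For small $e$ the weights remain positive, and by (5) the cost remains below $a$. Keeping the same notation, we now have

$$
h(1)=0,\qquad h(t)\in\Omega\ \ (0<t<1),\qquad e_0:=\beta(0)\in\Omega,\qquad e_1:=-h'(1)\in\Omega .
$$

### E. Ordinary controls

Choose $v^{\rm in},v^{\rm out}\in V$ with $e_0\cdot b(v^{\rm in})>0>e_1\cdot b(v^{\rm out})$. For small $\delta>0$ and small $\zeta\in\mathbb R^k$, use $v^{\rm in}$ on $[0,\delta)$, the weights $\omega+A\zeta$ on $[\delta,1-\delta]$, and $v^{\rm out}$ on $(1-\delta,1]$.

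The output at $t=1$ is affine in $\zeta$ and tends to $\zeta/r!$ as $\delta\to0$. It therefore has a nondegenerate zero $\zeta_\delta\to0$. The corresponding output $h_\delta$ tends to $h$ in $C^{r-1}$, and the costs converge.

There is a $\delta_0>0$ such that, for all small $\delta$,

$$
e_0\cdot h_\delta^{(r)}>0\ \text{ on }[0,\delta_0],\qquad e_1\cdot h_\delta'<0\ \text{ on }[1-\delta_0,1].
$$

The second inequality uses the choice of $v^{\rm out}$ when $r=1$, and $C^1$ convergence when $r\ge2$. These inequalities give $h_\delta\in\Omega$ on $(0,\delta_0]\cup[1-\delta_0,1)$, and uniform convergence gives it in between. Fix such a $\delta<\delta_0$, with cost below $a$.

Divide $[\delta,1-\delta]$ into $n$ equal cells. In each cell apply $v_1,\dots,v_N$ in turn, for times equal to the integrals of $\omega_j+(A\zeta)_j$ over the cell. Together with $v^{\rm in}$ and $v^{\rm out}$, this defines an ordinary control $v^\zeta$ whose switching times are affine in $\zeta$.

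Its cost equals the relaxed cost. As $n\to\infty$, its output converges to the relaxed output in $C^{r-1}$, uniformly for $\zeta$ near $\zeta_\delta$. The output at $t=1$ is a polynomial in $\zeta$ of degree at most $r$, so it also converges in $C^1$ as a function of $\zeta$. For large $n$ it thus has a nondegenerate zero $\zeta_*$ close to $\zeta_\delta$. Then $v^{\zeta_*}$ has cost below $a$, and its output $h_*$ satisfies, with a uniform margin,

$$
e_0\cdot h_*^{(r)}>0\text{ on }[0,\delta),\qquad h_*\in\Omega\text{ on }[\tfrac\delta2,1-\tfrac\delta2],\qquad e_1\cdot h_*'<0\text{ on }(1-\delta,1]. \tag{6}
$$

### F. The actual system

Solve $\dot y=\epsilon f_{q'}(y,v^\zeta)$ on $[0,1]$ with $y(0)=\iota(x)$, and put $\tilde h=I^r[b(y,v^\zeta)]$. By (1), $m(y)=\epsilon^r\tilde h$.

The value $\tilde h(1)$ is obtained by composing finitely many smooth flows, so it is smooth in $(x,\epsilon,\zeta)$. At $(x,\epsilon)=(x_*,0)$ it is the polynomial of part E. The implicit function theorem gives a smooth $\zeta(x,\epsilon)$ with $\zeta(x_*,0)=\zeta_*$ and $\tilde h(1)=0$.

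The conditions (6) persist for $\tilde h$. They imply that $\tilde h\in\Omega$ on $(0,1)$ and that $\tilde h'(1)\ne0$. Rescaling time gives the required excursions, with $W=\int_0^1w(y,v^\zeta)\,dt$. ∎

## V. The Hybrid Minimum Principle with Releases

**Theorem 5.1.** Let a regular process $(x^o,u^o)$ be optimal among all admissible processes. Then there are $\lambda_0\ge0$, $E\in\mathbb R$, vectors $p_j$, and an adjoint process $\lambda$, absolutely continuous in each location, such that $\hat\lambda=(\lambda_0,\lambda)\not\equiv0$ and

$$
\dot\lambda=-\frac{\partial H_{q_i}}{\partial x}(x^o,\hat\lambda,u^o),\qquad\lambda(t_f)=\lambda_0\nabla g_{q_L}, \tag{7}
$$

$$
\lambda(t_j-)=D\xi_{\sigma_j}^T\lambda(t_j+)+\lambda_0\nabla c_{\sigma_j}+Dm_{\sigma_j}^Tp_j, \tag{8}
$$

$$
H_{q_i}(x^o,\hat\lambda,u^o)=\min_{v\in U_{q_i}}H_{q_i}(x^o,\hat\lambda,v)=E\quad\text{a.e.} \tag{9}
$$

The last term of (8) is absent at controlled switchings. Moreover,

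$$
\boxed{\,E\le H^\rho(x^o(t),\hat\lambda(t))\,} \tag{10}
$$

for every $t\in(t_i,t_{i+1})$ and every release $\rho$ at $q_i$ that is controllable at $x^o(t)$.

If all autonomous switchings of the process have codimension one, then one may take $\lambda_0=1$, and (7)–(9) determine the multipliers uniquely. In this case it suffices that the process be optimal among those with at most $L+2$ switchings.

Conditions (7)–(9) are the fixed-sequence HMP, and the proof obtains them from optimality for the given sequence alone. The new condition is (10).

For the converse we need a notion of closeness between processes with different sequences. Fix $d>0$. A pair $(\gamma,u)$, consisting of factors $\gamma_0,\dots,\gamma_L$ and an input $u$, is *$\delta$-close* to the reference process if

$$
|\gamma_i-1|\le\delta,\qquad\|u-u^o\|_{L^1}\le\delta,\qquad|u-u^o|\le\delta\ \text{ a.e. within distance }d\text{ of }t_0,\dots,t_{L+1}.
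$$

Consider a process whose sequence is the reference sequence with excursions inserted. Cut the excursions out. What remains of location $i$ has some length $\gamma_i(t_{i+1}-t_i)$. Mapping it linearly onto $[t_i,t_{i+1}]$ gives an input $u$. We call $(\gamma,u)$ the *base* of that process.

**Theorem 5.2.** Let a regular process, all of whose autonomous switchings have codimension one, be optimal for its own sequence, with cost $J^o$. Let $\hat\lambda=(1,\lambda)$ and $E$ be given by (7)–(9). Suppose that

$$
E<H^\rho(x^o(t),\hat\lambda(t))
$$

for every $i$, every $t\in[t_i,t_{i+1}]$ and every release $\rho$ at $q_i$. Then for each $d>0$ there are $\delta,\kappa>0$ with the following property. Every admissible process with a $\delta$-close base, and with any number of inserted excursions of total duration $\tau\le\delta$, satisfies

$$
J\ge J^o+\kappa\tau .
$$

*Proof of Theorems 5.1 and 5.2.* Part A gives a first order formula for perturbed processes, and part B checks their admissibility. Part C combines Theorem 4.1(b) with the classical needle variation argument. Part D obtains the converse from Theorem 4.1(a).

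### A. Perturbed processes

Given $(\gamma,u)$, integrate $\dot{\hat x}=\gamma_i\hat f_{q_i}(x,u)$ on $[t_i,t_{i+1}]$. Apply the jumps at the $t_j$ whether or not the switching manifolds are met.

A *kick* at a reference time $\theta$ adds a vector $\Delta$ to $\hat x$ and a number $\epsilon$ to the total duration. An inserted arc or excursion is a kick with $\epsilon>0$. Deleting a piece of the input is a kick with $\epsilon<0$, placed at the end of the piece, which restores the state held at its beginning.

For arbitrary $(\lambda_0,p,E)$, define $\hat\lambda$ by (7) and (8), and put

$$
\Lambda=\lambda_0J+\sum_{j\text{ autonomous}}p_j\cdot m_{\sigma_j}(x(t_j-))-E\times(\text{total duration}).
$$

Let $(\gamma,u)$ be $\delta$-close. Let $\Lambda$ and $\Lambda'$ be the values without and with finitely many kicks $(\theta_l,\Delta_l,\epsilon_l)$. We claim that

$$
\Lambda'-\Lambda=\sum_l\big(\hat\lambda(\theta_l)\cdot\Delta_l-E\epsilon_l\big)+o(1)\sum_l|\Delta_l| \tag{11}
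$$

as $\delta+\sum_l|\Delta_l|\to0$, uniformly in the number and position of the kicks.

Let $Y$ be the difference of the two trajectories. By Gronwall's inequality, both tend uniformly to $\hat x^o$, and $\sup|Y|\le C\sum_l|\Delta_l|$. Between kicks,

$$
\dot Y=\big(D_{\hat x}\hat f_{q_i}(x^o,u^o)+B(t)\big)Y,\qquad\|B\|_{L^1}=o(1).
$$

By (7), these intervals change $\hat\lambda\cdot Y$ by a total of $o(1)\sup|Y|$. A kick changes it by $\hat\lambda(\theta_l)\cdot\Delta_l$. By (8), the $j$th switching changes it by $-p_j\cdot Dm_{\sigma_j}Y(t_j-)+o(1)\sup|Y|$, where $Dm_{\sigma_j}$ acts on the $x$-component. Its final value is $\lambda_0(J'-J)+o(1)\sup|Y|$. Adding these contributions gives (11).

### B. Admissibility

Consider a $\delta$-close pair modified by insertions and deletions of small total length. Suppose that, within distance $d$ of the $t_j$, the only modifications shorten the end of a location or prolong it with the control $u_i^-$. Suppose also that the total duration is $t_f-t_0$ and that each autonomous switching occurs on its manifold. For small $\delta$, the resulting process is admissible, for the following reasons.

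At an autonomous arrival, put $e=Dm\,f_{q_i}(x^o(t_{i+1}-),u_i^-)$. The derivative of $e\cdot m$ is positive on a final stretch of fixed length, so $m$ does not vanish there before the end.

At a departure from a manifold, put $e=b(x^o(t_i+),u_i^+)$. Then $e\cdot b>0$ on an initial stretch of fixed length, and (1) gives $e\cdot m>0$ there after the initial instant.

No other manifold is near these stretches, and elsewhere the reference trajectory keeps a positive distance from all manifolds. The perturbed arcs also stay on the same side of each hypersurface as the reference arcs.

### C. The necessary conditions

We use three kinds of variation, each at an interior time $\theta$ of a location and with a length $\epsilon\ge0$. To first order, each is a kick with increment $\epsilon W$ and duration $\epsilon T$.

1. Insert a constant control $v$. Then $W=\hat f_{q_i}(x^o(\theta),v)$ and $T=1$.
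2. Delete $(\theta,\theta+\epsilon)$, where $\theta$ is a Lebesgue point of $\hat f_{q_i}(x^o,u^o)$. Then $W=-\hat f_{q_i}(x^o(\theta),u^o(\theta))$ and $T=-1$.
3. Insert an excursion from any of the families in Theorem 4.1(b) with $x_*=x^o(\theta)$. Then $W=W(x_*,0)$ and $T=1$.

Take $n$ distinct variations, with lengths $\boldsymbol\epsilon\in\mathbb R^n_+$. If the $l$th is an insertion, perform it at $\theta_l-l\sum_j\epsilon_j$. This keeps all variations apart for small $\boldsymbol\epsilon\ne0$.

Let $G_0(\boldsymbol\epsilon)=J-J^o$. Let $G_1(\boldsymbol\epsilon)$ collect the values $m_{\sigma_j}(x(t_j-))$ and the error in the total duration. The map $G=(G_0,G_1)$ is continuous near $0$ in $\mathbb R^n_+$. By (11), applied to each of its coordinates, it is differentiable at $0$. By part B with $d$ small, $G_1=0$ implies $G_0\ge0$.

There is then a nonzero $(\lambda_0,p,E)$ with $\lambda_0\ge0$ and

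$$
\hat\lambda(\theta_l)\cdot W_l-ET_l\ge0,\qquad l=1,\dots,n. \tag{12}
$$

Otherwise the convex cone $G'(0)\mathbb R^n_+ +\mathbb R_+(1,0)$ would be the whole space. Interpolating between the vertices of a large simplex would give a continuous map $\boldsymbol\epsilon(y)\in\mathbb R^n_+$ on the closed unit ball with

$$
G_0'(0)\boldsymbol\epsilon(y)\le-1,\qquad G_1'(0)\boldsymbol\epsilon(y)=y.
$$

For small $s>0$, the map $y\mapsto y-G_1(s\boldsymbol\epsilon(y))/s$ would send the ball into itself. At a Brouwer fixed point we would have $G_1=0$ and $G_0<0$, a contradiction.

Normalize the multipliers to the unit sphere. By compactness, one multiplier satisfies (12) for all variations. The first two kinds give (9). The third gives (10), since Theorem 4.1(b) would otherwise supply a family with $\hat\lambda(\theta)\cdot W<E$. If $\hat\lambda\equiv0$, then (9) gives $E=0$ and (8) gives $p=0$, which is excluded.

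Now let all autonomous switchings have codimension one. Suppose that $\lambda_0=0$, that (7) and (8) hold, and that $H_{q_i}(x^o,\hat\lambda,u^o)=E$ a.e. In the last location $\lambda=0$, so $E=0$. If $\lambda=0$ in location $j$ and $\sigma_j$ is autonomous, then

$$
0=E=p_j\,Dm_{\sigma_j}f_{q_{j-1}}(x^o(t_j-),u^-_{j-1}),
$$

and regularity gives $p_j=0$. For either type of switching, $\lambda=0$ in location $j-1$. Thus all multipliers vanish.

This proves that $\lambda_0>0$. Applied to the difference of two multipliers with $\lambda_0=1$, it proves uniqueness. By uniqueness, the families of excursions may be treated one at a time, so only competitors with at most $L+2$ switchings are needed. Theorem 5.1 is proved.

### D. The converse

Compare the competitor with the trajectory of its base, without kicks. Apply Theorem 4.1(a) and the compactness of the locations. There is a $\kappa>0$ such that, for small $\delta$, every inserted excursion satisfies

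$$
\hat\lambda(\theta_l)\cdot\Delta_l-E\epsilon_l\ge2\kappa\epsilon_l,\qquad|\Delta_l|\le C\epsilon_l .
$$

By (11),

$$
\Lambda(\text{competitor})\ge\Lambda(\text{base})+(2\kappa-o(1))\tau. \tag{13}
$$

The base trajectory misses the switching manifolds by $O(\tau)$, and its duration is short by $\tau$. We repair it, one location after another.

At each autonomous switching the error in the scalar $m$ is $O(\tau)$, including the effect of earlier repairs. The derivative of $m$ is bounded away from zero near the end of the location. So the error is removed by shortening the location, or by prolonging it with $u_i^-$, by a time $O(\tau)$. In the last location we restore the total duration in the same way.

Each repair is a kick with $\epsilon=O(\tau)$ and

$$
\Delta=\epsilon\big(\hat f_{q_i}(x^o(t_{i+1}-),u_i^-)+o(1)\big).
$$

By (9), the product of this limiting vector with $\hat\lambda(t_{i+1}-)$ equals $E$. Hence (11) gives

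$$
\Lambda(\text{repaired})=\Lambda(\text{base})+o(1)\tau .
$$

By part B, the repaired process is admissible. It has the reference sequence, so its cost is at least $J^o$. On admissible processes $\Lambda=J-E(t_f-t_0)$. Together with (13), this gives $J\ge J^o+\kappa\tau$ for small $\delta$. ∎

## VI. Frequent Excursions and Quadratic Costs

When (10) fails, short excursions lower the cost, and it is natural to ask what motions they generate.

An *$\epsilon$-motion* is a trajectory in $q$ interrupted by finitely many excursions, each of duration at most $\epsilon$. During an excursion we continue $\hat x$ by $\dot{\hat x}=w(y,v)$. Put

$$
\mathcal H(x,\hat\lambda)=\min\Big\{\min_{u\in U_q}H_q(x,\hat\lambda,u),\ \min_{\rho\text{ at }q}H^\rho(x,\hat\lambda)\Big\}.
$$

**Theorem 6.1.** Let $O\subset\mathbb R^{n_q}$ be an open set that meets no switching manifold or forbidden side, and on which all releases at $q$ are controllable. A continuous curve $\hat x:[0,T]\to\mathbb R\times O$ is a uniform limit of $\epsilon$-motions as $\epsilon\to0$ if and only if it is Lipschitz and, for almost every $t$,

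$$
\hat\lambda\cdot\dot{\hat x}(t)\ge\mathcal H(x(t),\hat\lambda)\qquad\text{for all }\hat\lambda\in\mathbb R^{1+n_q}. \tag{14}
$$

*Proof.* A uniform limit is Lipschitz, because the approximating velocities are bounded. Fix $t$, $\hat\lambda$ and $a<\mathcal H(x(t),\hat\lambda)$. On a short interval $[t,t+s]$, the quantity $\hat\lambda\cdot\hat x$ changes at an average rate of at least $a$ on arcs in $q$. By Theorem 4.1(a), the same is true on complete excursions. At most two excursions are incomplete, and their contribution vanishes with $\epsilon$. Thus $\hat\lambda\cdot(\hat x(t+s)-\hat x(t))\ge as$, which gives (14) at every point of differentiability.

For the converse we use the extremal aiming of Krasovskii and Subbotin [16]. Work in a compact neighbourhood of the curve. By (3), the maximizers in (2) are uniformly bounded there for $|\hat\lambda|=1$. Therefore $\mathcal H$ is continuous, and

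$$
|\mathcal H(x,\hat\lambda)-\mathcal H(x',\hat\lambda)|\le C|\hat\lambda|\,|x-x'|.
$$

Fix $\eta>0$. By Theorem 4.1(b) and a finite covering, the following holds for all small $\epsilon$. For each $x$ and $\hat\lambda$, some arc in $q$ or some excursion has duration $\epsilon$ and satisfies

$$
|\Delta|\le C\epsilon,\qquad\hat\lambda\cdot\Delta\le\epsilon\big(\mathcal H(x,\hat\lambda)+\eta|\hat\lambda|\big).
$$

Excursions may be padded on both sides by arcs in $q$ of length $\epsilon^2$, at the price of doubling $\eta$. This keeps the switching times distinct.

Take $\epsilon$ dividing $T$ and start at $\hat x(0)$. At time $n\epsilon$, choose such a step with $\hat\lambda=Y_n$, where $Y_n$ is the current state minus $\hat x(n\epsilon)$. By (14),

$$
|Y_{n+1}|^2\le|Y_n|^2+C\epsilon\big(|Y_n|^2+\eta|Y_n|+\epsilon\big).
$$

Hence $\max_n|Y_n|^2\le C(\eta^2+\epsilon)$. For small $\eta$ and $\epsilon$, the motion stays in the chosen neighbourhood and is as close to $\hat x$ as desired. ∎

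**Corollary 6.2.** Fix $x$ and $\hat\lambda$. Suppose that $\varphi(v)=\hat\lambda\cdot w(\iota(x),v)$ is a strictly convex quadratic function, that $b(v)=b(\iota(x),v)$ is affine and onto $\mathbb R^k$, and that $U_{q'}$ is a sufficiently large ball. Let $H^{\rm free}=\varphi(v_0)$ be the minimum of $\varphi$, and let $H^{\rm tan}$ be its minimum on $\{b=0\}$. Then

$$
H^\rho=\chi H^{\rm free}+(1-\chi)H^{\rm tan},\qquad\chi=\begin{cases}(1-2/r)^2,&k=1,\ r\ge2,\ b(v_0)>0,\\ (1-1/r)^2,&\text{otherwise.}\end{cases}
$$

*Proof.* Let $\Gamma$ be the Hessian of $\varphi$, and put $b_0=b(v_0)$ and $G=Db\,\Gamma^{-1}Db^T$. Then $H^{\rm tan}-H^{\rm free}=\frac12b_0^TG^{-1}b_0$. Without control bounds, completing the square gives

$$
\Phi(\psi)=H^{\rm tan}-\frac12\int_0^1\big|G^{1/2}(\psi(s)-G^{-1}b_0)\big|^2ds .
$$

So the maximizer is the orthogonal projection of the constant $G^{-1}b_0$ onto $\Psi$.

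In $L^2(0,1)$, the projection of $1$ onto the span of $s^{r-1}$ is $(2-1/r)s^{r-1}$, at squared distance $(1-1/r)^2$. For $r\ge2$, its projection onto the span of $s^{r-1}$ and $s^{r-2}$ is

$$
\frac2r\Big[(2r-3)(r-1)s^{r-2}-(2r-1)(r-2)s^{r-1}\Big],
$$

at squared distance $(1-2/r)^2$. The coefficient of $s^{r-2}$ is positive. Thus, for $k=1$ and $r\ge2$, the second projection applies when $b_0>0$, while for $b_0<0$ the constraint $\nu\ge0$ is active and the first applies.

Finally, for a large ball, the function $\Phi$ with control bounds agrees with the one above near this maximizer. Being concave, it has the same maximum. ∎

For $r=1$, excursions attain only the tangential Hamiltonian. For a mechanical contact with $k=1$ and $r=2$, whose free minimizer pushes into the manifold, they recover exactly one quarter of the gap between $H^{\rm tan}$ and $H^{\rm free}$. The limit motion is therefore neither the sliding motion with $b=0$ nor the motion in which the contact absorbs any $b\le0$.

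**Remark.** No computable criterion covers arbitrary cycles of events. It is undecidable whether, for given integer matrices $M_i$ and integer vectors $a_1,a_2$, some nonempty product $M$ of the $M_i$ satisfies $a_1^TMa_2=0$ (see [17]).

Take the cost $x(t_f)$, with $\dot x=0$ throughout, and let all events be controlled. From $q_0$, jump to $(x,y,s)=(x,0,0)$ in $q_1$, where $\dot y=a_2\otimes a_2$ and $\dot s=1$. Let the jumps $y\mapsto(M_i\otimes M_i)y$ lead from $q_1$ to a motionless state $q_2$, and from $q_2$ to itself. Return to $q_0$ by $x\mapsto x+2(a_1\otimes a_1)^Ty-s$. A cycle that spends time $\epsilon$ in $q_1$ changes the cost by $\epsilon\,(2(a_1^TMa_2)^2-1)$. So it is undecidable whether a short cycle improves on remaining in $q_0$.

## VII. Analytic Example

### A. Problem Statement

A vehicle with horizontal speed $x$ can roll, subject to ground drag, or fly at a height $h\ge0$:

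$$
\begin{aligned}
q_1:&\quad\dot x=u-\mu x,&&l_{q_1}=\tfrac12u^2,\\
q_2:&\quad\dot x=u^{(1)},\quad\ddot h=u^{(2)}-g_0,\qquad&&l_{q_2}=\tfrac12|u|^2 .
\end{aligned}
$$

Take-off is controlled, with $\iota(x)=(x,0,0)$. Landing occurs autonomously at $h=0$, with $\pi(x,h,\dot h)=x$. There are no switching costs, and the control sets are large balls. The vehicle starts at rest on the ground at $t_0=0$, and the terminal cost is $-ax(t_f)$. The constants $a,\mu,g_0$ are positive. We ask when it is optimal to stay on the ground.

### B. The HMP Formulation

For the sequence consisting of $q_1$ alone, the optimum is

$$
u^o=-\lambda=ae^{-\mu(t_f-t)},\qquad x^o=\frac a\mu e^{-\mu t_f}\sinh\mu t,\qquad E=-\tfrac12\lambda^2-\mu\lambda x^o .
$$

It satisfies (7)–(9) for all values of the parameters.

The release has $k=1$, $r=2$ and $b=u^{(2)}-g_0$. Here $H^{\rm free}=-\frac12\lambda^2$ and $H^{\rm tan}=H^{\rm free}+\frac12g_0^2$. Corollary 6.2 gives

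$$
H^\rho=-\tfrac12\lambda^2+\tfrac38g_0^2 .
$$

Condition (10) becomes $-\mu\lambda x^o\le\frac38g_0^2$ on $(0,t_f)$, which is equivalent to

$$
a^2\big(1-e^{-2\mu t_f}\big)\le\tfrac34g_0^2 . \tag{15}
$$

### C. The HMP Results

If (15) fails, then by Theorem 5.1 a single short hop lowers the cost. A comparison with $H^{\rm tan}$, which corresponds to hovering, would put $g_0^2$ on the right side of (15) and miss some of these cases. A comparison with $H^{\rm free}$ would always reject the ground trajectory.

In this example (15) is also sufficient for global optimality, as a direct computation shows. A flight of duration $\epsilon$ ends with $h\ge0$, so $\int_0^1s\,u^{(2)}ds\ge g_0/2$, with $s$ the fraction of the flight remaining. By the Cauchy–Schwarz inequality, its vertical effort is at least $\frac38g_0^2\epsilon$.

Let $\tau$ be the total flight time, and let $S(t)$ be the time spent on the ground during $[t,t_f]$. The horizontal effort and terminal cost together are at least $-\frac{a^2}2\int_0^{t_f}e^{-2\mu S(t)}dt$. Hence

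$$
J\ge\frac38g_0^2\tau-\frac{a^2}2\left[\tau+\frac{1-e^{-2\mu(t_f-\tau)}}{2\mu}\right].
$$

The right side is convex in $\tau$ and equals $J^o$ at $\tau=0$. Its derivative there is nonnegative exactly when (15) holds. So rolling is optimal among all sequences if and only if (15) holds.

## VIII. Electric Vehicle with Transmission

In the model of [10, Sec. VII], each of the four fixed-gear states has a release with $k=r=1$. For instance, the cycle $q_2\to q_4\to q_2$ has no switching costs and

$$
\iota(x)=(g^1_{tr}x,\,0),\qquad\pi(x^{(1)},x^{(2)})=x^{(1)}/g^1_{tr},\qquad m=\pm x^{(2)} .
$$

Some of the data are singular at zero motor speed, and some switching manifolds cross. Our proofs use A0 only near the reference trajectory and its images under the releases, so they apply away from those points. All switching manifolds are hypersurfaces, so $\lambda_0=1$.

Consider a regular optimal process at a time in $q_2$ at which the inputs of $q_4$ can give $\dot x^{(2)}$ either sign. Suppressing $\lambda_0$ in the notation, Theorem 5.1 requires

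$$
H_{q_2}(x^o,\lambda,u^o)\le\max_{\alpha\in\mathbb R}\ \min_{v\in U_{q_4}}H_{q_4}\big((g^1_{tr}x^o,0),\ (\lambda/g^1_{tr},\alpha),\ v\big).
$$

The right side is a scalar concave maximization involving only the state and adjoint already produced by the fixed-sequence HMP. If the inequality fails at one such instant, a brief slip of the locked gear lowers the cost. We have not evaluated it for the parameter values used in [10].
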